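# The Price of Low Temperature in Gaussian Process Boltzmann Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian process (GP) surrogate lets one learn a Boltzmann distribution while sampling from it. Existing regret bounds for sampling from the posterior mean are exponential in the inverse temperature $\eta$. So are the final-policy bounds for optimism and posterior sampling. We show that most of these factors can be removed without changing the algorithms. For the radial basis function (RBF) kernel in any fixed dimension, the worst-case temperature factor of posterior-mean sampling is
$$\exp\Big((4+o(1))\frac{\log^2\eta}{\log\log\eta}\Big).$$
We prove both the upper and the lower bound, and show that this cost is paid once, additively. The cost is quasi-polynomial for every analytic kernel and exponential for Matérn kernels. For arbitrary kernels, we also give final-policy guarantees for optimism and posterior sampling with no exponential factor.

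## 1 INTRODUCTION

Many inference problems ask for samples from
$$p_\eta(dx)\propto \exp(-\eta E(x))\,\mu(dx)$$
when each evaluation of the energy $E$ is expensive. The paper *Gaussian Processes for Query-Efficient Boltzmann Sampling* (Anonymous, 2026), which we call the source paper, fits a GP to the energy and draws queries from a Gibbs distribution built from the fit. Its main theorem covers posterior-mean sampling (GP-PM), upper-confidence sampling (GP-UCS) and double posterior sampling (GP-TS²).

If the energy has range $C$, that theorem multiplies the regret of GP-PM by $e^{\eta C}$. Its $1/T$ bounds for the three final policies carry factors between $e^{2\eta C}$ and $e^{5\eta C}$. These guarantees therefore require exponentially large budgets for concentrated targets.

For GP-PM the factor looks natural. A mode that the surrogate underestimates by a constant is visited at an exponentially small rate. But the policy need not visit a mode to learn about it. Its queries fill a region of diameter about $1/\eta$ or more, and an analytic kernel extrapolates from that region. We determine how long this takes.

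**Contributions.** All results concern the policies exactly as defined in the source paper's analysis.

- For analytic kernels, we replace the multiplicative factor $e^{\eta C}$ for GP-PM by an additive, quasi-polynomial burn-in. After the burn-in, the final-policy bound has no exponential factor.
- For the RBF kernel, we prove a lower bound that matches the leading constant in the exponent. For Matérn kernels, we prove an exponential lower bound.
- For every kernel, we remove the exponential factor from the final-policy bounds of GP-UCS and GP-TS².

## 2 RELATED WORK

Sampling regret is the regret of KL-regularized bandits. Optimism gives cumulative bounds that are polynomial in $\eta$ (Zhao et al., 2025) and nearly optimal for finitely many arms (Ji et al., 2026). For greedy Gibbs sampling, the bounds we know of without a coverage assumption are exponential in $\eta$, starting with Wu et al. (2025). Wang et al. (2026) remove the eluder dimension but keep a factor $e^{2\eta}$ for rewards in $[0,1]$. Pedramfar & Ravanbakhsh (2026) obtain the factor $e^{\eta C}$ in both KL directions, which is the best temperature dependence we know of for GP-PM. These results cover general function classes. Our improvement uses analyticity, and our Matérn bound shows that some restriction on the kernel is necessary.

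It is known that analytic kernels learn far from the data (Yarotsky, 2013; Karvonen & Oates, 2026). Our extrapolation estimates follow the method of balancing noise amplification against truncation error (Demanet & Townsend, 2019; Batenkov et al., 2019), together with the classical propagation of smallness. Slivkins et al. (2025) explain the asymptotic success of unregularized greedy algorithms through identifiability. Our lower bound uses a separation of polynomial degrees familiar from flat kernel limits (Barthelmé & Usevich, 2021). What we add is the sharp temperature dependence when the policy generates its own design.

Optimistic algorithms can have poor last iterates in unregularized bandits (Liu et al., 2024). Our GP-UCS result rests on the stability of Gibbs distributions under changes to the data. Its likelihood-ratio step follows composition arguments from differential privacy (Dwork et al., 2010). The GP-TS² result is a short consequence of probability matching (Russo & Van Roy, 2014).

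## 3 METHOD

**Setup and objective.** Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. The reward $f=-E$ is *admissible* if $\|f\|_{\mathcal H}\le B$ and $0\le f\le C$. A query returns $y_t=f(x_t)+\varepsilon_t$, where the noise is conditionally $R$-sub-Gaussian. We call the oracle *exact* if $\varepsilon_t=0$. We call it *memoryless* if the conditional law of $y_t$ depends only on $x_t$.

Write $S_\eta(g)\propto e^{\eta g}\mu$, so that $p_\eta=S_\eta(f)$. Round $t$ draws $x_t\sim\pi_t=S_\eta(g_t)$. The sampling regret is $\mathrm{SRegret}(T)=\eta^{-1}\sum_{t\le T}D_{\rm KL}(\pi_t\|p_\eta)$. Our upper bounds control both KL directions through
$$J_t=\eta^{-1}\big[D_{\rm KL}(\pi_t\|p_\eta)+D_{\rm KL}(p_\eta\|\pi_t)\big].$$

**GP surrogate.** Let $m_t$ and $s_t^2$ be the posterior mean and variance after $t$ observations, with zero prior mean and regularization $\lambda>0$. With $K_t$ the Gram matrix, a horizon $T\ge2$ and $\delta=T^{-2}$, put
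$$\gamma_t=\sup_{x_1,\dots,x_t}\tfrac12\log\det(I+K_t/\lambda),\qquad b_t=B+R\sqrt{2(\gamma_{t-1}+\log(1/\delta))/\lambda}.$$

For results about particular kernels, $\mathcal X=\prod_{i\le d}[0,L_i]$ and $\mu$ has a density bounded above and away from zero. A kernel is *analytic* if it extends real-analytically to a neighborhood of $\mathcal X\times\mathcal X$. Examples are the RBF, rational quadratic and periodic RBF kernels.

### 3.1 GIBBS POLICIES

With $\Pi_{[0,C]}$ denoting clipping, the scores are
$$g_t^{\rm PM}=\Pi_{[0,C]}(m_{t-1}),\qquad g_t^{\rm UCS}=\Pi_{[0,C]}(m_{t-1}+b_ts_{t-1}),\qquad g_t^{\rm TS^2}=\tilde f_t .$$
Here $\tilde f_t$ is a posterior draw in the bounded Bayesian model of Appendix A.4. Define the temperature factor of GP-PM as
$$\Phi(\eta)=\sup\frac{\mathbb E[\mathrm{SRegret}_{\rm PM}(T)]}{\eta b_T^2\gamma_T},$$
where the supremum runs over horizons, admissible rewards and noise processes. The source paper proves $\Phi(\eta)=O(e^{\eta C})$. Let $\omega(\eta)=\log^2\eta/\log\log\eta$.

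**Theorem 1 (Temperature dependence of the Gibbs policies; informal).**

1. *For an analytic kernel there is $T_0=\exp(O(\log^2\eta))$ such that GP-PM satisfies*
$$\sum_{t\le T}\mathbb E J_t=O(\eta b_T^2\gamma_T+T_0),\qquad \mathbb EJ_{T+1}=O(\eta b_{T+1}^2\gamma_T/T)\quad\text{for }T\ge2T_0.$$
2. *For the RBF kernel one can take $\log T_0=(4+o(1))\omega(\eta)$. This is sharp:*
$$\lim_{\eta\to\infty}\frac{\log\Phi(\eta)}{\omega(\eta)}=4 .$$
3. *For a Matérn kernel and any $c>0$, GP-PM has no regret bound of the form $e^{o(\eta)}T^{1-c}$.*
4. *For every kernel and $\eta\ge1$,*
$$\mathbb EJ^{\rm UCS}_{T+1}=\widetilde O\Big(\frac{\eta^3b_{T+1}^2\gamma_T^3}{T}\Big),\qquad \mathbb EJ^{\rm TS^2}_{T+1}=O\Big(\min\Big\{b_{T+1}\sqrt{\frac{\gamma_T}{T}},\ \frac{\eta b_{T+1}^2\gamma_T}{T}\Big\}\Big).$$
*The GP-UCS bound assumes a memoryless oracle.*

Theorems 2–6 in Appendix A are the formal statements. The table compares the bounds for the RBF kernel, omitting powers of $\log T$.

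| Quantity | Source paper | This paper |
|---|---|---|
| GP-PM, cumulative | $\eta e^{\eta C}$ | $\eta+T_0$ |
| GP-PM, final policy | $\eta e^{3\eta C}/T$ | $\eta/T$ once $T\ge2T_0$ |
| GP-UCS, final policy | $\eta e^{2\eta C}/T$ | $\eta^3/T$ |
| GP-TS², final policy | $\eta e^{2\eta C}/T$ | $\eta/T$ |

The constant 4 has a simple origin. Sampling requires the energy to accuracy $1/\eta$. For the RBF kernel, Taylor terms of degree $q$ have size about $1/\sqrt{q!}$, so degrees up to $q\approx2\log\eta/\log\log\eta$ matter. Learning degree $q$ from a region of diameter $1/\eta$ takes about $\eta^{2q}$ queries.

## 4 DISCUSSION

**Value of exploration.** With the RBF kernel, the worst-case advantage of an exploration bonus is superpolynomial in $\eta$, but far from exponential. With a Matérn kernel it is exponential. The information gain measures how much there is to learn. The temperature cost depends on whether that information is available locally.

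**Limitations.** The asymptotics hold in fixed dimension, and extrapolation relies on a correctly specified kernel. The lower bounds use an exact oracle, which the model permits. We do not prove them for a prescribed positive noise level. The GP-UCS bound trades the exponential factor for an extra $\eta^2\gamma_T^2$, up to logarithms, and we do not claim that it is optimal. When $\gamma_T$ grows polynomially, the source paper's bound is better at exponentially large horizons.

## AI STATEMENT

This manuscript, including its proofs, was written by an AI system.

## A GP SAMPLING THEORY

We collect standard tools, prove the upper and lower bounds for GP-PM, and then treat the final policies of the other two algorithms.

**Model and common notation.** The positive constants $A$ and $c$ may change from line to line. They may depend on $k,\mathcal X,\mu,B,C,R,\lambda$ and a fixed $\epsilon$, but never on $\eta$, time or a polynomial degree. Let $\phi(x)=k(\cdot,x)$ and
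$$V_t=\lambda I+\sum_{s\le t}\phi(x_s)\otimes\phi(x_s),\qquad \Sigma_t=\lambda V_t^{-1},\qquad M_t=I-\Sigma_t.$$
Then $s_t(x)=\|\Sigma_t^{1/2}\phi(x)\|=\sup_{h\in\mathcal B_t}h(x)$, where
$$\mathcal B_t=\Big\{h:\|h\|^2+\lambda^{-1}\sum_{s\le t}h(x_s)^2\le1\Big\}$$
is the image of the unit ball under $\Sigma_t^{1/2}$. In particular, $s_t$ is nonincreasing in $t$. With an exact oracle, $m_t=M_tf$.

Put $v_t=\int s_{t-1}^2\,d\pi_t$. The usual determinant argument (source paper, (A.7)) gives
$$\sum_{t\le T}s_{t-1}^2(x_t)\le\Gamma_T:=\frac{2\gamma_T}{\log(1+1/\lambda)},\qquad\text{hence}\qquad\sum_{t\le T}\mathbb Ev_t\le\Gamma_T.\tag{A.1}$$

We use the self-normalized inequality of Abbasi-Yadkori (2012). For predictable $u_s\in\mathcal H$ and $U_t=I+\sum_{s\le t}u_s\otimes u_s$, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}\varepsilon_su_s\Big\|^2_{U_t^{-1}}\le R^2\big(\log\det U_t+2\log(1/\delta)\big).\tag{A.2}$$
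It yields the standard confidence event, of probability at least $1-\delta$, on which
$$\|m_t-f\|_{V_t}\le\sqrt\lambda\,b_{t+1}\quad\text{and}\quad |m_t-f|\le b_{t+1}s_t\qquad\text{for all }t.\tag{A.3}$$

For adapted $Z_s\in[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E_{s-1}Z_s-Z_s)$ is a supermartingale, because $e^{-z}\le1-z/2$ on $[0,1]$. By Ville's inequality, with probability at least $1-e^{-u}$,
$$\sum_{s\le t}Z_s\ge\tfrac12\sum_{s\le t}\mathbb E_{s-1}Z_s-u\qquad\text{for all }t.\tag{A.4}$$

The following is a variant of the Gibbs inequalities in Pedramfar & Ravanbakhsh (2026).

**Lemma 1 (Gibbs regret).** *Let $h=g_t-f$. Then $J_t\le2C$. If $h\ge0$, then $J_t\le\eta\mathbb E_{\pi_t}h^2$. If $|h|\le M$, then $J_t\le\eta e^{1+\eta M}\mathbb E_{\pi_t}h^2$.*

*Proof.* We have $J_t=\mathbb E_{\pi_t}h-\mathbb E_{p_\eta}h\le 2\|h\|_\infty$. Put $X=-\eta h$ and $Z=\mathbb E_{\pi_t}e^X$, so that $dp_\eta/d\pi_t=e^X/Z$. If $h\ge0$, then $Z\le1$ and $J_t\le\mathbb E_{\pi_t}[h(1-e^{-\eta h})]\le\eta\mathbb E_{\pi_t}h^2$.

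Suppose $|h|\le M$. If $\mathbb E_{\pi_t}X^2\le1$, then $Z\ge1/e$ and $\eta J_t=\mathrm{Cov}_{\pi_t}(X,e^X)/Z\le e^{1+\eta M}\mathrm{Var}_{\pi_t}X$. Otherwise $\eta J_t\le2\eta M\le e^{1+\eta M}\mathbb E_{\pi_t}X^2$. □

### A.1 POSTERIOR-MEAN GP SAMPLING

We first show that a Gibbs policy samples some small cube densely. We then show that such a sample controls the posterior variance everywhere.

**Definition 1.** *The $q$-cells of a cube $Q=u+[0,r]^d$ are its $(4dq^2)^d$ congruent subcubes. The queries $(q,N)$-fill $Q$ if each $q$-cell contains at least $N$ of them.*

In that case, every $h\in\mathcal B_t$ satisfies $|h|\le\sqrt{\lambda/N}$ at some point of each cell.

**Lemma 2 (Local exploration).** *For large $H$, fix a cover of $\mathcal X$ by $O(H^d)$ cubes of side $1/H$ contained in $\mathcal X$. Suppose $\eta g_s$ is $O(H)$-Lipschitz in $n$ rounds. Then, for one of the cubes, every $q$-cell $E$ has $\sum_s\pi_s(E)\ge cn(Hq)^{-2d}$, where the sum is over those rounds.*

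*Proof.* We always have $d\pi_s/d\mu\ge e^{-\eta(\max g_s-g_s)}$. This is at least $c$ on a cube containing a maximizer of $g_s$. Some cube contains a maximizer in at least $cnH^{-d}$ of the rounds, and each of its cells has $\mu$-mass at least $c(Hq^2)^{-d}$. □

**Lemma 3 (Polynomial coefficients).** *If $w(x)=\sum_{|\alpha|<q}w_\alpha(x-u)^\alpha$ satisfies $|w|\le\xi$ at some point of each $q$-cell of $Q$, then $\sum_\alpha|w_\alpha|r^{|\alpha|}\le A^q\xi$.*

*Proof.* Markov's polynomial inequality gives $|\partial_iw|\le(2q^2/r)\sup_Q|w|$ on $Q$. Thus $w$ varies by at most $\frac12\sup_Q|w|$ within a cell, and $\sup_Q|w|\le2\xi$.

Rescale $Q$ to $[0,1]^d$ and expand $w$ in products of shifted Chebyshev polynomials. There are at most $q^d$ terms, each with coefficient at most $2^d\sup_Q|w|$ in absolute value. The absolute monomial coefficients of each product sum to at most $6^{dq}$. □

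For the RBF kernel, rescale coordinates so that $k(x,y)=e^{-|x-y|^2/2}$, and regard elements of $\mathcal H$ as functions on $\mathbb R^d$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis (Steinwart & Christmann, 2008, Section 4.4). Let $P_i$ project onto the basis elements with $|\alpha|=i$, and put $\phi_i=P_i\phi$. Then
$$\|\phi_i(x)\|=\varphi_i(|x|),\qquad\varphi_i(u):=\frac{e^{-u^2/2}u^i}{\sqrt{i!}},\qquad\|P_{\ge i}\phi(x)\|\le\frac{|x|^i}{\sqrt{i!}}.\tag{A.5}$$
Every $h\in\mathcal H$ has first and second directional derivatives bounded by $\|h\|$ and $\sqrt3\|h\|$, respectively.

**Lemma 4 (RBF extrapolation).** *Suppose the first $t$ queries $(q,N)$-fill $u+[0,r]^d$, with $r\le1$. For $\rho\ge r$ and $|x-u|\le\rho$,*
$$s_t(x)\le A^q\big((\rho/r)^qN^{-1/2}+\rho^q/\sqrt{q!}\big).\tag{A.6}$$
*If $u=0$, then for every $i<q$,*
$$\|\Sigma_tP_i\|\le A^q\sqrt{i!}\,r^{-i}\big(N^{-1/2}+r^q/\sqrt{q!}\big).\tag{A.7}$$

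*Proof.* By translation invariance, take $u=0$. Let $h\in\mathcal B_t$. By (A.5), the polynomial $e^{|x|^2/2}(P_{<q}h)(x)$ is at most $A^q(N^{-1/2}+r^q/\sqrt{q!})$ in absolute value at some point of each cell. Lemma 3 and $\alpha!\le|\alpha|!$ then bound $\|P_ih\|$ by the right side of (A.7). This proves (A.7), since $\|\Sigma_tP_i\|\le\|P_i\Sigma_t^{1/2}\|=\sup_{h\in\mathcal B_t}\|P_ih\|$. For (A.6), substitute the same bounds into
$$|h(x)|\le\sum_{i<q}\|P_ih\|\frac{\rho^i}{\sqrt{i!}}+\frac{\rho^q}{\sqrt{q!}}.\qquad\square$$

**Lemma 5 (Analytic extrapolation).** *For an analytic kernel, every $h\in\mathcal H$ is $A\|h\|$-Lipschitz, and $\gamma_t=O(\log^{d+1}t)$. There are also constants $\rho_0,\vartheta>0$ such that, if the first $t$ queries $(q,N)$-fill a cube in $\mathcal X$ of side $r\le\rho_0$, then*
$$\sup_{\mathcal X}s_t\le A\big(r^{-q}N^{-1/2}+2^{-q}\big)^{\vartheta}.$$

*Proof.* Let $\|h\|\le1$. The reproducing property and Cauchy's estimates give
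$$|\partial^\alpha h(x)|\le\big(\partial_x^\alpha\partial_y^\alpha k(x,x)\big)^{1/2}\le A^{|\alpha|+1}\alpha!.$$
This proves the Lipschitz claim. It also shows that the Taylor polynomial of degree below $q$ at $u$ has error at most $(A|x-u|_\infty)^q$.

Using finitely many expansion points, we find a subspace of dimension $O(q^d)$ within distance $2^{-q}$ of every $\phi(x)$. Splitting the Gram matrix along this subspace gives $\gamma_t=O(q^d\log t+t4^{-q})$. Take $q=\lceil\log t\rceil$.

Now suppose $|h|\le\xi$ at some point of each $q$-cell of $u+[0,r]^d$. Apply Lemma 3 to the Taylor polynomial. For $\rho_0\ge r$ this gives $|h(x)|\le(A\rho_0/r)^q\xi+(A\rho_0)^q$ whenever $x\in\mathcal X$ and $|x-u|_\infty\le\rho_0$. For a small enough constant $\rho_0$, therefore,
$$|h(x)|\le r^{-q}\xi+2^{-q}\qquad\text{for }|x-u|_\infty\le\rho_0.\tag{A.8}$$

Take $r=\rho_0/2$ and $q=\lceil\log(1/\xi)/\log(4/\rho_0)\rceil$ in (A.8). A bound $\xi<1$ on a cube of side $\rho_0/2$ then implies a bound $A\xi^{c}$ on every such cube in $\mathcal X$ that meets it. A bounded number of repetitions reaches all of $\mathcal X$. For $h\in\mathcal B_t$, start this chain with (A.8) applied to the filled cube and $\xi=\sqrt{\lambda/N}$. □

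**Theorem 2 (Regret of posterior-mean sampling).** *Let $k$ be analytic and $\epsilon>0$. There are constants $\eta_0,A_0$ for which the following holds. Put $\bar\eta=\max\{\eta,\eta_0\}$ and $T_0=\lceil\exp(A_0\log^2\bar\eta)\rceil$. For the RBF kernel, one may instead put $T_0=\lceil\exp((4+\epsilon)\omega(\bar\eta))\rceil$. Then GP-PM satisfies*
$$\sum_{t\le T}\mathbb EJ_t\le e^2\eta b_T^2\Gamma_T+2C(T_0+2).$$
*For $T\ge2T_0$, it also satisfies*
$$\mathbb EJ_{T+1}\le\frac{2e^6\eta b_{T+1}^2\Gamma_T}{T}+O\Big(\frac C{T^2}\Big).$$

*Proof.* Let $F_t=\{\|m_t-f\|_\infty\le1/\eta\}$. We first prove
$$\mathbb P(F_t^c)\le2t^{-3}\qquad\text{for every }t\ge T_0.\tag{A.9}$$
Fix such a $t$. Let $\beta$ be one plus the radius $b_{t+1}$ computed with failure probability $t^{-3}$, and put $H=\bar\eta\beta$. Lemma 5 gives $\log\beta=O(\log\log t)$. Below, $o(1)$ is uniform in $t$ as $\eta_0\to\infty$.

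If $\log\beta\le\sqrt{\log\bar\eta}$, then $\log H=(1+o(1))\log\bar\eta$. Otherwise $\log H=O((\log\log t)^2)$. In both cases,
$$\log t\ge(4+\epsilon/2)\,\omega(H)\quad\text{(RBF)},\qquad\log t\ge\tfrac12A_0\log^2H\quad\text{(analytic)}.$$
Take $q=\lceil(2+\epsilon/8)\log H/\log\log H\rceil$ for the RBF kernel, and $q=\lceil(2/\vartheta)\log_2H\rceil$ in the general case.

With probability at least $1-t^{-3}$, (A.3) holds with radius $\beta$ up to time $t$. Then $\|m_s\|\le2\beta$, so $\eta g_s$ is $O(H)$-Lipschitz for $s\le t$. Apply (A.4) with $u=4\log t$ to each cell of the cover in Lemma 2. There are fewer than $t$ cells. Outside a further event of probability $t^{-3}$, the queries therefore $(q,N)$-fill a cube of side $1/H$, with
$$N\ge ct(Hq)^{-2d}-4\log t\ge tH^{-3d}.$$

For the RBF kernel, (A.6) now gives
$$\sup_{\mathcal X} s_t\le (AH)^qN^{-1/2}+\frac{A^q}{\sqrt{q!}}\le e^{-(\epsilon/8-o(1))\omega(H)}+H^{-1-\epsilon/16+o(1)}\le\frac1H .$$
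In the general case, a large $A_0$ ensures $H^qN^{-1/2}\le2^{-q}$, so Lemma 5 gives $\sup s_t\le AH^{-2}\le1/H$. In both cases $|m_t-f|\le\beta/H\le1/\eta$, which proves (A.9).

On $F_{t-1}$ and the event (A.3), Lemma 1 gives $J_t\le e^2\eta b_t^2v_t$. Bound the first $T_0$ rounds and all failures by $2C$, and apply (A.1). This proves the cumulative bound.

Finally, with probability $1-O(T^{-2})$, all $F_t$ with $t\ge\lfloor T/2\rfloor$ hold. For $T/2<t\le T$ we then have $|g_t-g_{T+1}|\le2/\eta$, so $\pi_{T+1}\le e^4\pi_t$. Since $s_T\le s_{t-1}$, this gives $v_{T+1}\le(2e^4/T)\sum_{t\le T}v_t$. Apply Lemma 1 and (A.1) again. □

### A.2 LOWER BOUNDS FOR POSTERIOR-MEAN SAMPLING

The RBF instance has a local maximum at one corner of the box and a slightly higher maximum at the opposite corner. The second maximum is assembled from many Taylor degrees. We show that the policy stays at the first corner and learns these degrees one at a time.

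**Theorem 3 (RBF lower bound).** *Fix $d\ge1$ and $B,C,\lambda,\epsilon'>0$. For every sufficiently large $\eta$ there is an admissible $f$ with the following property. With an exact oracle and with probability at least $c\eta^{-d}$, GP-PM satisfies*
$$\min\{D_{\rm KL}(\pi_t\|p_\eta),\,D_{\rm KL}(p_\eta\|\pi_t)\}\ge1\qquad\text{for all }2\le t\le e^{(4-\epsilon')\omega(\eta)}.$$

At this horizon, the expected regret is at least $c\eta^{-d-1}T$, while $b_T^2\gamma_T$ is polylogarithmic in $\eta$. Together with Theorem 2, this proves $\log\Phi(\eta)/\omega(\eta)\to4$.

*Proof.* Fix $\epsilon\in(0,1/20)$. Let $x^*=(L_1,\dots,L_d)$, $D=|x^*|$, $L=\min_iL_i$ and $\kappa=1-e^{-D^2/2}$. Set
$$\zeta=\eta^{-\epsilon},\qquad\rho=\zeta^{1/3},\qquad\Delta=\eta^{-1+\epsilon},\qquad q=\Big\lfloor\frac{(2-4\epsilon)\log\eta}{\log\log\eta}\Big\rfloor .$$
Then $A^q=\eta^{o(1)}$ and $\sqrt{q!}=\eta^{1-2\epsilon+o(1)}$. Define the times
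$$t_0=\lceil\eta^{1/8}\rceil,\qquad t_1=\lceil\eta^{2d+30}\rceil,\qquad t_2=\lceil\eta^{2j_0+1}\rceil,\qquad\text{where }j_0=\lceil3(d+16)/\epsilon\rceil.$$
This choice gives $t_1\rho^{2j_0}\le1/\eta$. Fix an integer $j_1\ge D^2+3+4D^2/(\kappa L)$, independent of $\eta$, such that $t_2\rho^{2j_1}\le\eta^{-2}$.

**The instance.** Let $z=-\zeta x^*/D$ and
$$\psi=\frac1q\sum_{i=j_1}^q\frac{\phi_i(x^*)}{\varphi_i(D)},\qquad\Psi=\frac1q\sum_{i=j_1}^q\varphi_i,\qquad f=a\phi(z)+\psi,$$
where $a$ is chosen so that $f(x^*)=f(0)+\Delta$. We have $|\psi(x)|\le\Psi(|x|)$, with equality at $x^*$, and $\Psi(u)\le u^{j_1}$ for $u\le1$. Also $\Psi(D)=a(\kappa+O(\zeta))$ and $a\asymp1/q$.

The function $\psi$ is nonnegative on $\mathcal X$, because $\langle\phi_i(x),\phi_i(x^*)\rangle$ is a positive multiple of $\langle x,x^*\rangle^i$. Moreover $\|f\|\le a+q^{-1/2}\to0$, so $f$ is admissible. Since $\|m_t\|\le\|f\|$, all scores are 1-Lipschitz and clipping at $C$ never occurs.

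Let $\mathcal T=\{x\in\mathcal X:|x|<\rho\}$. On this set, $f\le f(0)+\rho^{j_1}\le f(x^*)-\Delta/2$. On the rest of $\mathcal X$, the envelope $F(x)=ak(x,z)+\Psi(|x|)$ satisfies
$$F(x)\le\begin{cases}f(0)-ca\rho^2,&\rho\le|x|\le D-\rho,\\ f(0)+\Delta,&|x|\ge D-\rho.\end{cases}\tag{A.10}$$
To check this, put $v=|x|/D$. The inequality $1-v^2\le-2\log v$ gives $\Psi(|x|)\le v^{j_1-D^2}\Psi(D)$. Convexity gives $k(x,z)\le e^{-|x|^2/2}\le1-\kappa v^2$. Hence $F(x)\le a(1-\kappa v^2(1-v)+O(\zeta))$, which proves the first case because $\zeta=\rho^3$. In the second case, $|x-x^*|\le(D^2-|x|^2)/L\le2D^2(1-v)/L$, so
$$F(x)-F(x^*)\le a(1-v)\big(2D^2/L-(j_1-D^2)\kappa/2\big)\le0.$$

**Two properties of an estimate.** For a 1-Lipschitz $g$, integrating over a cube of side $1/\eta$ containing its maximizer gives
$$S_\eta(g)\{g\le\max g-u\}\le A\eta^de^{-\eta u}.\tag{A.11}$$
Call $m$ *confining* if $\max_{\mathcal X}m\ge\Delta$ and $m\le\max_{\mathcal X}m-\Delta$ outside $\mathcal T$. Call it *sloped* if it is positive on $\mathcal T$ and, for $x\in\mathcal T$,
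$$m(x)\le m(0)-\frac{L}{4D}a\zeta|x|,\qquad\text{and}\qquad m(x)\ge m(0)-3a\zeta|x|\ \text{ when }|x|\le\zeta.$$
Put $r=q/(\eta a\zeta)=\eta^{-1+\epsilon+o(1)}$ and $T=\lfloor r^{1-2q}\rfloor$.

If $m_{s-1}$ is sloped, the normalizer $\int e^{\eta(g_s-g_s(0))}d\mu$ is at least $c(r/q)^d$. The density of $\pi_s$ on $\mathcal T$ is then at most $A(q/r)^de^{-cq|x|/r}$, so
$$\int_{\mathcal T}|x|^{2i}d\pi_s\le A^qr^{2i}\qquad(i\le q).\tag{A.12}$$
If $m_{s-1}$ is also confining, the normalizer is at most $A(r/q)^d+e^{-\eta\Delta}$. Hence
$$\pi_s(E)\ge A^{-q}\qquad\text{for every $q$-cell $E$ of }[0,r]^d.\tag{A.13}$$

**The good event.** Since $\pi_1=\mu$, we have $|x_1|\le1/\eta$ with probability at least $c\eta^{-d}$. Conditionally on this, the following statements about rounds $2,\dots,T$ hold together with probability $1-o(1)$.

- **(G1)** Every query has $g_s(x_s)>\max g_s-\Delta$. This follows from (A.11) and $\log T=O(\log^2\eta)$.
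- **(G2)** The count bound (A.4) holds with $u=\eta$ for every $q$-cell of $[0,r]^d$, and for every 13-cell of the cover in Lemma 2 with $H=\eta$.
- **(G3)** Let $\chi_s$ indicate that $m_{s-1}$ is sloped and $x_s\in\mathcal T$. Then $\sum_{s\le t}\chi_s|x_s|^{2i}\le\eta^{o(1)}tr^{2i}$ for all $i\le q$ and $t\le T$. This follows from (A.12) and Markov's inequality with factor $\log^4\eta$, applied to the $O(\log^3\eta)$ pairs of a degree and a dyadic time.

On this event, we prove by induction that $x_1,\dots,x_t\in\mathcal T$ and that $m_t$ is confining, for all $t\le T$. By (G1), a confining $m_t$ forces $x_{t+1}\in\mathcal T$. It remains to verify confinement at each stage.

**Stage 1: $t\le t_0$.** Let $\sigma=\eta^{-2/5}$. We carry the stronger hypothesis $|x_s|\le s\sigma\le\eta^{-1/4}$ for $s\le t$. Write $m_t=\sum_s\alpha_sk(\cdot,x_s)$, where $(K_t+\lambda I)\alpha=y$. The constant vector with entries $\bar\alpha=f(0)/(t+\lambda)$ solves this system up to $O(\eta^{-1/4})$ in each entry. Therefore
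$$|\alpha_s-\bar\alpha|=O(\sqrt t\,\eta^{-1/4})=o(\bar\alpha).$$
All weights are thus positive, and $m_t(0)\ge ca$.

For $|x|\ge(t+1)\sigma$, put $x'=t\sigma x/|x|\in\mathcal X$. This is the projection of $x$ onto a ball containing all the queries, so $|x-x_s|^2\ge|x'-x_s|^2+\sigma^2$. Since $a\sigma^2\gg\Delta$,
$$m_t(x)\le e^{-\sigma^2/2}m_t(x')\le\max m_t-\Delta.$$
Thus $m_t$ is confining, and (G1) gives $|x_{t+1}|\le(t+1)\sigma$.

**Stage 2: $t_0\le t\le t_2$.** Each $h\in\mathcal B_t$ is 1-Lipschitz and satisfies $|h|\le\sqrt{\lambda/t_0}$ at one of the first $t_0$ queries. Hence $\|\Sigma_t\phi(z)\|\le s_t(z)\le2\zeta$. Also
$$M_t^2\preceq M_t\preceq\lambda^{-1}\sum_{s\le t}\phi(x_s)\otimes\phi(x_s),\tag{A.14}$$
so $\|M_t\psi\|^2\le t_2\rho^{2j_1}/\lambda=O(\eta^{-2})$. It follows that $\|m_t-a\phi(0)\|\le4a\zeta$. Since $\zeta\ll\rho^2$ and $\Delta\ll a\rho^2$, the estimate is confining.

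**Stage 3: the estimate is sloped for $t\ge t_1$.** By Lemma 2 and (G2), the first $t_1$ queries $(13,c\eta^{30})$-fill a cube of side $1/\eta$. Its lower corner has norm at most $\rho$, because the cube contains a query. By (A.6),
$$s_t(x)\le A(\eta^{-2}+\rho^{13})\le\zeta^4\qquad\text{for all }x\in\mathbb R^d\text{ with }|x|\le2\rho.$$
The function $h=m_t-a\phi(z)=\psi-\Sigma_tf$ therefore has $|h|\le2\zeta^4$ on this ball, and $\|h\|\le2$. A finite difference with step $\zeta^2$ gives $|\nabla h|=O(\zeta^2)=o(a\zeta)$ on $\mathcal T$.

For a unit vector $n$ with nonnegative entries,
$$\frac d{du}k(un,z)=-k(un,z)\big(u+\zeta\langle n,x^*\rangle/D\big),\qquad L\le\langle n,x^*\rangle\le D.$$
Since $\frac12\le k(\cdot,z)\le1$ on $\mathcal T$, integrating along rays shows that $m_t$ is sloped.

**Stage 4: $t_2\le t\le T$.** Put $W_i=tr^{2i}/i!$, and let $j$ be the least index with $W_{j+1}\le r$. The choices of $t_2$ and $T$ give $j_0\le j<q$. Let $\theta=\eta^{-1/4}$.

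Degrees above $j$ have hardly been learned. Indeed, $\chi_s=1$ for $t_1<s\le t$, so (A.14), (A.5) and (G3) give
$$\|M_tP_{>j}\|^2\le\lambda^{-1}\big(t_1\rho^{2j_0}+\eta^{o(1)}W_{j+1}\big)\le\theta^2.\tag{A.15}$$

Degrees below $j$ have been learned accurately. By (A.13) and (G2), the queries $(q,t\eta^{-o(1)})$-fill $[0,r]^d$. For $i<j$ we have $W_i\ge r^{-2(j-i)}W_j\ge r^{-(j-i)}$. Since $W_q\le1$, (A.7) gives
$$\|\Sigma_tP_i\|\le\eta^{o(1)}W_i^{-1/2}\le\theta^{j-i}.\tag{A.16}$$

At degree $j$, the estimate can barely exceed the truth in norm. From
$$P_jM_tf=P_jM_tP_jf+P_jM_tP_{>j}f-P_j\Sigma_tP_{<j}f$$
we obtain $\|P_jM_tf\|\le\|P_jf\|+3\theta\le\|P_j\psi\|+4\theta$. Here we used $\|P_{\ge j}\phi(z)\|\le\zeta^j\le\theta$.

Now expand $m_t(x)=\sum_i\langle\phi_i(x),M_tf\rangle$ and apply these three estimates. For $x\in\mathcal X$,
$$m_t(x)\le ak(x,z)+\sum_{i\le j}\varphi_i(|x|)\|P_i\psi\|+\sum_{i<j}\frac{\theta^{j-i}D^i}{\sqrt{i!}}+\frac{5\theta D^j}{\sqrt{j!}}+\frac{\theta D^{j+1}}{\sqrt{(j+1)!}}.$$
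Since $j!/i!\le q^{j-i}$, the last three terms total at most $\eta^{-1/5}/\sqrt{j!}$. The first sum omits the term of degree $l=\max\{j+1,j_1\}\le q$ from $\Psi$. Consequently,
$$m_t(x)\le F(x)-\frac{\varphi_l(|x|)}q+\frac{\eta^{-1/5}}{\sqrt{j!}}.\tag{A.17}$$

For $|x|\ge D-\rho$ we have $\varphi_l(|x|)/q\ge\eta^{-o(1)}/\sqrt{j!}$. The last two terms of (A.17) then total at most $-\eta^{-1+2\epsilon-o(1)}\le-3\Delta$. For $\rho\le|x|\le D-\rho$, use $a\rho^2\gg\eta^{-1/5}$. In both cases, (A.10) gives $m_t(x)\le f(0)-2\Delta$.

On the other hand, $\phi(0)=P_0\phi(0)$, so (A.16) gives $m_t(0)\ge f(0)-\theta^j\ge f(0)-\Delta$. Thus $m_t$ is confining, and the induction is complete.

**Conclusion.** By (A.11), both $\pi_t(\mathcal T^c)$ and $p_\eta(\mathcal T)$ tend to zero, uniformly over $2\le t\le T$. By data processing, both KL divergences exceed 1. Finally,
$$\log T=\big(4(1-2\epsilon)(1-\epsilon)+o(1)\big)\omega(\eta),$$
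and $\epsilon$ can be taken arbitrarily small. □

A Matérn space contains compactly supported bumps, so a mode can be hidden completely.

**Theorem 4 (Matérn lower bound).** *Let $k$ be a Matérn kernel with $k(x,x)=1$. Put $k^*=k(0,x^*)$, where $x^*=(L_1,\dots,L_d)$, and let $0<\epsilon<1-k^*$. There are a fixed $f\in\mathcal H$ with values in $[0,C]$ and an integer $n$ with the following property. For large $\eta$ and an exact oracle, with probability at least $\eta^{-A}$, both KL errors of GP-PM are at least 1 for all*
$$n<t\le\exp\big(\eta C(1-k^*-\epsilon)\big).$$
*For any prescribed $B>0$, the same holds for an admissible $f$ up to time $e^{c\eta}$.*

*Proof.* Fix a small $\xi>0$, and put $a=(1-\xi)C$ and $f_0=a\phi(0)$. Choose a ball $U$ around $x^*$, away from the origin, on which $k(\cdot,0)\le k^*+\xi$. Let $\chi$ be a smooth $[0,1]$-valued cutoff supported in $U$ with $\chi(x^*)=1$, and put $f=f_0+\chi\,(C-f_0)$. The added term is smooth and compactly supported, so it lies in the Sobolev space $\mathcal H$. We have $f(x^*)=C$ and $f\le a$ outside $U$. Hence $p_\eta(U)\to1$.

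Until $U$ is queried, $m_t=M_tf_0$. The map $\phi$ is Hölder continuous with some exponent $\alpha>0$. Let $n=\lceil4\lambda/\xi^2\rceil$ and $r=\eta^{-1/\alpha}$. If the first $t<n$ queries lie within $r$ of the origin, then $m_t$ is within $O(1/\eta)$ in norm of $\frac t{t+\lambda}f_0$, the estimate from $t$ queries at the origin. The next query then lies within $r$ of the origin with probability at least $cr^d$. So the first $n$ queries all do so with probability at least $\eta^{-A}$.

On that event, $s_n(0)\le\sqrt{\lambda/n}+O(1/\eta)\le\xi$. From time $n$ until $U$ is queried, we therefore have $\|m_t-f_0\|_\infty\le a\xi$, and
$$\pi_{t+1}(U)\le A\exp\big(-\eta a(1-k^*-4\xi)\big).$$
For small $\xi$, a union bound and data processing prove the first claim. For the second, repeat the argument with $f$ multiplied by a small constant. □

### A.3 GP-UCS

A cumulative bound does not exclude a large error at one particular round. We exclude it by showing that a short block of observations can be deleted with little effect on the law of the later queries. Round $T+1$ is then comparable to each of many earlier rounds. The domain, reference measure and kernel are now arbitrary.

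**Theorem 5 (Final-policy regret).** *Suppose the oracle is memoryless. Put $\ell=\log(1/\delta)=2\log T$ and $G=\gamma_{T+1}+\ell$. For GP-UCS and GP-PM,*
$$\mathbb Ev_{T+1}\le\bar v:=\frac{A(1+\eta^2)G^3\ell^2}{T},$$
*where $A$ depends only on $B,R,\lambda$. Consequently,*
$$\mathbb EJ^{\rm UCS}_{T+1}\le4\eta b_{T+1}^2\bar v+2C\delta,\qquad\mathbb EJ^{\rm PM}_{T+1}\le\eta e^{1+\eta C}b_{T+1}^2\bar v+2C\delta.$$

*Proof.* The consequences follow from Lemma 1 and (A.3). For the variance bound, fix a small constant $c_0$ and put
$$\xi=\frac{c_0}{(1+\eta^2)G\ell^2},\qquad n=\Big\lfloor\frac{\xi T}{32G}\Big\rfloor.$$
It suffices to prove
$$\mathbb Ev_{T+1}\le2e^2\,\mathbb Ev_{T+1-j}+8\delta\qquad(0\le j\le n).\tag{A.18}$$
Indeed, averaging over $j$ and using (A.1) then gives $\mathbb Ev_{T+1}\le2e^2\Gamma_{T+1}/(n+1)+8\delta\le\bar v$. The case $j=0$ is trivial, so fix $j\ge1$.

**Choosing a block.** For a block of rounds $\mathcal I=\{u+1,\dots,u+j\}$, put
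$$W=\sum_{s\in\mathcal I}\phi(x_s)\otimes\phi(x_s),\qquad S=\sum_{s\in\mathcal I}\varepsilon_s\phi(x_s).$$
Call the block *light* if $\mathrm{tr}(V_u^{-1}W)\le\xi$. Any other block increases $\log\det(V_t/\lambda)$ by at least $\log(1+\xi)\ge\xi/2$. The total increase is at most $2G$.

The interval $(T/2,T]$ contains at least $8G/\xi$ disjoint blocks, so at least half of them are light on every trajectory. With $Z=s_T^2(x_{T+1})$, some deterministic block therefore satisfies
$$\mathbb E[Z;\ \mathcal I\text{ light}]\ge\tfrac12\mathbb Ev_{T+1}.\tag{A.19}$$

**Deleting the block.** For $t>u+j$, let $g'_t$ be the score the algorithm would use in round $t-j$ given only the observations outside $\mathcal I$. Define $V',m',s'$ in the same way, and suppress the subscript $t-1$. If the block is light, then $W\preceq\xi V_u\preceq\xi V'$, so $s\le s'\le(1+\xi)s$.

Apply (A.2) conditionally on the first $u$ rounds to the vectors $(\xi V_u)^{-1/2}\phi(x_s)$, $s\in\mathcal I$. For a light block, their outer products sum to an operator of trace at most 1. Outside an event of probability $\delta$, a light block therefore has $\|S\|^2_{V_u^{-1}}\le2\xi R^2(1+2\ell)$. The normal equations give $V'(m-m')=W(f-m)+S$. On (A.3), it follows that
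$$\|m-m'\|_{V'}\le\xi\sqrt\lambda\,b_{T+1}+R\sqrt{6\xi\ell}.$$

We also need to compare the confidence radii. By submodularity of the log determinant, some point of any $i$-point design can be removed at a loss of at most a $1/i$ fraction of its information gain. Thus $\gamma_i/i$ is nonincreasing. Since $u\ge T/3$, this gives $0\le b_t-b_{t-j}\le(3j/T)b_{T+1}\le\xi b_{T+1}$.

We have $b_{T+1}\le A\sqrt G$ and $\xi G\le1$. Outside an event of probability $2\delta$, a light block therefore satisfies
$$|g_t-g'_t|\le\kappa s_{t-1}\quad(u+j<t\le T+1),\qquad\text{where }\kappa=A\sqrt{\xi\ell}.\tag{A.20}$$
Choose $c_0$ so that $4\eta^2\kappa^2\ell(\Gamma_{T+1}+\ell)\le1$. In particular, $\ell\eta\kappa\le1$.

**Changing measure.** Let $\mathbb P'$ be the law of the process that follows the algorithm through round $u+j$ and then uses the scores $g'_t$. With $X_t=\eta(g_t-g'_t)$,
$$\Lambda:=\frac{d\mathbb P}{d\mathbb P'}=\prod_{t=u+j+1}^{T+1}e^{X_t(x_t)}\,\mathbb E_{\pi_t}e^{-X_t}.$$
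Whether (A.20) holds in round $t$ is determined before $x_t$ is drawn. When it holds, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E_{\pi_t}[e^{\ell X_t}]\,\big(\mathbb E_{\pi_t}e^{-X_t}\big)^{\ell}\le\exp(2\ell^2\eta^2\kappa^2v_t).$$
Apply Markov's inequality to the resulting supermartingale, omitting any rounds where (A.20) fails. By (A.4) and (A.1), we also have $\sum_{t\le T+1}v_t\le2(\Gamma_{T+1}+\ell)$ with probability at least $1-\delta$. Outside an event of total probability $4\delta$, a light block thus has
$$\log\Lambda\le1+2\ell\eta^2\kappa^2\sum_{t\le T+1}v_t\le2.$$

Because the oracle is memoryless, under $\mathbb P'$ the observations outside $\mathcal I$ form an ordinary run of length $T+1-j$. Since $Z\le s_T'(x_{T+1})^2\le1$,
$$\mathbb E[Z;\ \mathcal I\text{ light}]\le e^2\,\mathbb E'\big[s_T'(x_{T+1})^2\big]+4\delta=e^2\,\mathbb Ev_{T+1-j}+4\delta.$$
Combining this with (A.19) proves (A.18). □

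### A.4 GP-TS²

Here we adopt the source paper's Bayesian assumptions. The prior is supported on $[0,C]$-valued functions, and $\tilde f_t$ is an exact posterior draw. The event $|f-m_T|\le b_{T+1}s_T$ on all of $\mathcal X$ has probability at least $1-\delta$.

**Theorem 6 (Final-policy regret of GP-TS²).** *Under these assumptions,*
$$\tfrac12\,\mathbb EJ_{T+1}\le\min\Big\{2b_{T+1}\sqrt{\frac{\Gamma_T}{T}},\ \frac{4\eta b_{T+1}^2\Gamma_T}{T}\Big\}+4C\delta .$$

*Proof.* The source paper's per-round inequality (its (A.13), as applied in its Corollary 1) bounds the expected scaled KL error in either direction by
$$\min\big\{2b_{T+1}\sqrt{\mathbb Ev_{T+1}},\ 4\eta b_{T+1}^2\mathbb Ev_{T+1}\big\}+4C\delta.$$
Given the history, $\tilde f_t$ and $f$ have the same law, so
$$\mathbb Ev_t=\mathbb E\int s_{t-1}^2\,dS_\eta(f).$$
The measure on the right does not depend on $t$, and the integrand is nonincreasing in $t$. Hence $\mathbb Ev_t$ is nonincreasing, and (A.1) gives $\mathbb Ev_{T+1}\le\Gamma_T/T$. □
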